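\documentclass[11pt]{amsart}
\usepackage{mathrsfs,amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumerate}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lem}[thrm]{Lemma}
\newtheorem{pro}[thrm]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[thrm]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\title{Free infinite divisibility, Pick functions and the free Jacobi process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
We prove that the spectral distribution of the free Jacobi process started at the identity is infinitely divisible for the free multiplicative convolution, at every time and for all ranks $0<\phi(P)\le\phi(Q)<1$. At no positive time is it infinitely divisible for the free additive convolution. The multiplicative result remains true when the free unitary Brownian motion is replaced by any unitary with a freely infinitely divisible distribution, and the additive question is then decided by the alternating star cumulants of this unitary. We also start the free Jacobi process from an arbitrary non-free pair of projections with such ranks. At all sufficiently large times, its distribution is multiplicatively infinitely divisible if and only if $\phi(PQ)>\phi(P)\phi(Q)$.
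\end{abstract}
\maketitle

\section{Introduction}
The sum and the product of free random variables give rise to the convolutions $\boxplus$ and $\boxtimes$, which are linearized by the $R$-transform and by the logarithm of the $S$-transform. For a general compactly supported distribution, these transforms are only defined on a small part of the complex plane. Bercovici and Voiculescu showed that the infinitely divisible distributions are those whose transform extends to a whole half-plane, with a sign condition on its real or imaginary part (\cite{BV92}, \cite{BV93}). The basic example on the unit circle is the spectral distribution of the free unitary Brownian motion $(u_t)_{t\ge0}$ (\cite{Bia}).

Let $(\mathscr A,\phi)$ be a von Neumann algebra with a faithful normal tracial state, and let $\{P,Q\}$ be a pair of projections which is $\star$-free from $(u_t)_{t\ge0}$. We assume throughout that
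\begin{equation}\label{Ranks}
0<\alpha:=\phi(P)\le\beta:=\phi(Q)<1,\qquad \gamma:=1-\beta .
\end{equation}
(Exchanging $P$ and $Q$ only adds an atom at zero and changes the normalization.) The free Jacobi process (\cite{Dem08}) is
\begin{equation*}
J_t:=Pu_tQu_t^{\star}P,\qquad t\ge0,
\end{equation*}
and we write $\mu_t$ for its spectral distribution in $(P\mathscr AP,\phi/\alpha)$. It starts at the identity of this algebra exactly when $P\le Q$. For $P=Q$ of rank $1/2$, the measure $\mu_t$ was identified in \cite{DHH}. Its atoms and its density for other initial data were studied in \cite{CK} and \cite{Ham}, among others. In \cite{Dem}, Demni expanded the $S$-transform of $\mu_t$ and the reciprocal of its $R$-transform around the origin, again for $P=Q$ of rank $1/2$, and computed the alternating star cumulants of $u_t$. More recently, Demni and Hamdi found a local expression of the moment generating function for $P=Q$ of any rank (\cite{DH}). Demni, Gilliers and Hamdi derived a partial differential equation for the $S$-transform and solved it near the origin in rank $1/2$ (\cite{DGH}).

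These computations suggest a question which, as far as we know, has not been raised: are the $R$- and $S$-transforms of $\mu_t$ those of an infinitely divisible distribution? In the stationary regime the $S$-transform is $(1+\alpha z)/(\beta+\alpha z)$, and $\boxtimes$-infinite divisibility can be read off. At finite times there is no evident reason for it, because compression by $P$ does not respect products. In fact, when $P\le Q$ and $0<s<t$, the measure $\mu_t$ is never the $\boxtimes$-convolution of $\mu_s$ with an infinitely divisible distribution (Remark \ref{NoIncr}). The closest result known to us is an additive one: Arizmendi, Hasebe and Sakuma proved that the square of a symmetric $\boxplus$-infinitely divisible variable is $\boxplus$-infinitely divisible (\cite{AHS}).

We answer the question as follows. If $P\le Q$ and if $u$ is any unitary which is $\star$-free from $\{P,Q\}$ and has a $\boxtimes$-infinitely divisible distribution, then the distribution of $PuQu^{\star}P$ is $\boxtimes$-infinitely divisible (Theorem \ref{Main}). Thus taking the radial part of a corner carries infinite divisibility from the circle to the half-line. Under the same assumptions, this distribution is $\boxplus$-infinitely divisible if and only if the alternating star cumulants of $u$, divided by $\gamma$, are the free cumulants of a probability measure (Theorem \ref{Add}). This fails for $u_t$ at every $t>0$, although the inverse of $J_t$ is always $\boxplus$-infinitely divisible (Proposition \ref{Inverse}). Finally, for an arbitrary non-free pair satisfying \eqref{Ranks} and for all large enough $t$, the measure $\mu_t$ is $\boxtimes$-infinitely divisible if and only if $\phi(PQ)>\alpha\beta$ (Theorem \ref{Large}). So, although $\mu_t$ always converges to the same infinitely divisible limit, its own infinite divisibility records the sign of the initial covariance.

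Section 2 collects the facts we use. Section 3 describes, near the origin, how a free unitary acts on a pair of projections. For $u_t$, this amounts to integrating the Riccati equation of \cite{DH} and \cite{DGH}. The passage from this local relation to global statements occupies Sections 4 and 5 for the $S$-transform, and Section 6 for the $R$-transform.

\section{Reminder: free infinite divisibility and Pick functions}
\subsection{Free infinite divisibility}
For a probability measure $\mu$, set
\begin{equation*}
\psi(z):=\int\frac{zs}{1-zs}\,\mu(ds),\qquad M:=1+\psi .
\end{equation*}
When $\mu$ has compact support, its free cumulants $(\kappa_n)_{n\ge1}$ and its $R$-transform $R(z)=\sum_{n\ge1}\kappa_nz^n$ are characterized by
\begin{equation}\label{RM}
R(zM(z))=\psi(z).
\end{equation}
If moreover its mean is not zero, its $S$-transform is the germ $S(z)=(1+z)\psi^{-1}(z)/z$. For any $\mu\ne\delta_0$ on $[0,\infty)$, the same formula defines $S$ on $(\mu(\{0\})-1,0)$. The $S$-transform is multiplicative under $\boxtimes$.

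A Pick function is a holomorphic function on $\C\setminus\R$ which commutes with complex conjugation and has nonnegative imaginary part on the upper half-plane $\C^+$. We call it regular on an interval if it extends holomorphically across this interval. We shall use the following criteria.
\begin{enumerate}[(F1)]
\item A distribution $\mu\neq\delta_0$ on $[0,\infty)$ is $\boxtimes$-infinitely divisible if and only if $S=e^{-v}$ for a Pick function $v$ regular on $(-1,0)$. Every such $v$ arises in this way (\cite{BV93}, Section 6).
\item On the unit circle, the Haar measure is the only $\boxtimes$-infinitely divisible distribution with mean zero. A distribution with nonzero mean is $\boxtimes$-infinitely divisible if and only if $S=e^{v}$, where $v$ is holomorphic with $\Re v\ge0$ on $\{\Re z>-1/2\}$ (\cite{BV92}, Section 6). For $u_t$, one has $v(z)=t(z+1/2)$ (\cite{Bia}).
\item A distribution on $\R$ with Cauchy transform $G$ is $\boxplus$-infinitely divisible if and only if $z-1/G(z)=\varphi(1/G(z))$ on $\C^+$, where $-\varphi$ is a Pick function (\cite{BV93}, Theorem 5.10). For a compactly supported distribution, this holds if and only if $(\kappa_{n+2})_{n\ge0}$ is the moment sequence of a compactly supported finite positive measure on $\R$ (\cite{NS}, Theorem 13.16).
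\end{enumerate}
A unitary will be called infinitely divisible if its distribution is $\boxtimes$-infinitely divisible.

\subsection{Pick functions}
A holomorphic self-map $F$ of the right half-plane which is real on $(0,\infty)$ does not increase the hyperbolic distance to this half-line. In other words,
\begin{equation}\label{Angle}
|\arg F(Z)|\le|\arg Z|,\qquad \Re Z>0.
\end{equation}
Next, let $\Omega:=\C\setminus(-\infty,-\beta]$. Denote by $\mathscr P$ the set of Pick functions $f$ which are regular on $(-\beta,\infty)$, map this interval into itself, and satisfy $f(0)=0$. Such a function maps $\Omega$ into $\Omega$, so $\mathscr P$ is stable under composition.

\begin{lem}\label{ClassP}
The elements of $\mathscr P$ are the functions
\begin{equation}\label{RepP}
f(\zeta)=\zeta\int_{[\beta,\infty]}\frac{s-\beta}{s+\zeta}\,\sigma(ds),
\end{equation}
where $\sigma$ is a probability measure on the compact interval $[\beta,\infty]$. In particular, $0\le f'(0)\le1$, and $\mathscr P$ is compact for locally uniform convergence on $\Omega$.
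\end{lem}
\begin{proof}
By Nevanlinna's representation, a Pick function which is regular on $(-\beta,\infty)$ and vanishes at $0$ satisfies $f(\zeta)/\zeta=c+\int_{[\beta,\infty)}(s+\zeta)^{-1}\rho(ds)$, with $c\ge0$ and $\rho$ a positive measure. The condition $f(-\beta+)\ge-\beta$ reads $c+\int(s-\beta)^{-1}\rho(ds)\le1$. Take $\sigma(ds)=(s-\beta)^{-1}\rho(ds)$ on $(\beta,\infty)$, put the mass $c$ at infinity, and put the remaining mass at $\beta$. The converse is immediate, and compactness follows from the weak compactness of the set of measures $\sigma$.
\end{proof}

\section{Pairs of projections and alternating star cumulants}
Let $\mu_{P,Q}$ be the distribution of $PQP$ in the compressed algebra, and let $r_n:=\phi((PQ)^n)$. By traciality, $\alpha$, $\beta$ and $(r_n)_{n\ge1}$ determine the joint distribution of the pair. Set
\begin{equation}\label{DefE}
w(x):=\sum_{n\ge1}r_nx^n,\qquad E(x):=w(1+w)-x(\alpha+w)(\beta+w)=(r_1-\alpha\beta)x+O(x^2).
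\end{equation}
If $r_1>0$, there is a unique germ $f$ at the origin such that $E=\gamma f\circ w$. Since $w/\alpha$ is the $\psi$-transform of $\mu_{P,Q}$, the $S$-transform of this measure is given by
\begin{equation}\label{Sf}
S_{P,Q}\left(\frac{\zeta}{\alpha}\right)=1+\gamma\,\frac{\zeta-f(\zeta)}{\zeta(\beta+\zeta)} .
\end{equation}
If $P\le Q$, then $S_{P,Q}=1$ and $f(\zeta)=\zeta$. If $P$ and $Q$ are free, then $S_{P,Q}(z)=(1+\alpha z)/(\beta+\alpha z)$ and $f=0$. Conversely, the equation $E=0$ determines the $r_n$ recursively, so $E$ vanishes identically only for free pairs.

From now on, $u$ is a unitary which is $\star$-free from $\{P,Q\}$, and $\mathscr A$ is enlarged whenever further free variables are needed. We write $w_u,E_u,f_u$ for the germs attached to the pair $(P,uQu^{\star})$. By freeness,
\begin{equation}\label{First}
\phi(PuQu^{\star})=pr_1+(1-p)\alpha\beta,\qquad p:=|\phi(u)|^2 .
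\end{equation}
The alternating star cumulants of $u$ and their generating function are denoted by
\begin{equation*}
g_n:=\kappa_{2n}(u,u^{\star},\dots,u,u^{\star}),\qquad C(z):=\sum_{n\ge1}g_nz^n .
\end{equation*}
The series converges near the origin, and $g_1=1-p$. The next lemma is a form of the rectangular moment-cumulant relation of Benaych-Georges (\cite{BG}). Its link with the free Jacobi process was used in \cite{DGPN}, Section 5.

\begin{lem}\label{Rect}
Assume $P\le Q$, and set $y:=x(\alpha+w_u)$ and $D:=y-w_u$. Then, near $x=0$,
\begin{equation}\label{DC}
D=-C\bigl(-y(\gamma-D)\bigr)=-C(D^2-D-E_u).
\end{equation}
\end{lem}
\begin{proof}
Let $Q':={\bf 1}-Q$, $K:=PuQ'u^{\star}P$ and $k(z):=\sum_{n\ge1}\phi(K^n)z^n$. Expand $\phi(K^n)=\phi((uQ'u^{\star}P)^n)$ over noncrossing partitions, and sort the terms by the block of the first letter. By freeness, this block contains only letters $u$ and $u^{\star}$. Summing over the other blocks gives the product of the traces of the subwords lying between its cyclically consecutive letters.

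Each of these subwords begins and ends with a projection. Since $PQ'=0$, its trace vanishes unless the two projections are the same. The block must therefore alternate between $u$ and $u^{\star}$ and have even length. A subword following $u$ has the form $Q'(u^{\star}PuQ')^l$, $l\ge0$, and the generating function of these traces is $\gamma+k$. A subword following $u^{\star}$ contributes $\alpha+k$ in the same way. Hence
\begin{equation*}
k=C\bigl(z(\alpha+k)(\gamma+k)\bigr).
\end{equation*}
Now $K=P-PuQu^{\star}P$, so at $z=-x/(1-x)$ we have $\alpha+k(z)=(1-x)(\alpha+w_u(x))$. This gives $k=-D$ and $z(\alpha+k)=-y$, which proves the first equality. For the second one, \eqref{DefE} yields
\begin{equation}\label{ED}
E_u=\gamma w_u-(\beta+w_u)D,
\end{equation}
whence $y(\gamma-D)=(w_u+D)(\gamma-D)=E_u+D-D^2$.
\end{proof}

Assume now that $0<p<1$. Since $S_{u^{\star}}(m)=\overline{S_u(\overline m)}$, the germ
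\begin{equation*}
h_u(m):=\log\bigl[S_u(m)S_{u^{\star}}(m)\bigr],\qquad h_u(0)=-\log p,
\end{equation*}
has real coefficients. It is additive under products of free unitaries, and $h_{u_t}(m)=t(1+2m)$. Define a germ $N_u$ by
\begin{equation}\label{DefN}
N_u(E):=m+\frac{1+2m}{e^{h_u(m)}-1},\qquad E=m(1+m),
\end{equation}
with $m$ near $0$, so that $N_u(0)=p/(1-p)$. Put also $\Lambda_m(a):=(a-m)/(a+m+1)$. For small $a,b,m$ and $N=N_u(E)$, the identity $(b-m)(a+m+1)-(a-m)(b+m+1)=(b-a)(1+2m)$ shows that
\begin{equation}\label{Mob}
\Lambda_m(b)=e^{h_u(m)}\Lambda_m(a)\quad\Longleftrightarrow\quad N(b-a)=a(1+b)-E .
\end{equation}

\begin{pro}\label{Local}
Let $(P,Q)$ be any pair satisfying \eqref{Ranks}, and assume $0<p<1$. With $N=N_u(E(x))$, define
\begin{equation}\label{Defb}
b(x):=\frac{(N+1)w(x)-E(x)}{N-w(x)},\qquad X(x):=\frac{b(1+b)-E(x)}{(\alpha+b)(\beta+b)}=\frac xp+O(x^2).
\end{equation}
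Then $w_u\circ X=b$ and $E_u\circ X=E$. In particular, $\gamma f_u(b(x))=E(x)$ near $x=0$.
\end{pro}
\begin{proof}
By \eqref{DefE}, it suffices to prove that $w_u\circ X=b$.

\emph{Step 1.} We first show that if $P\le Q$, then
\begin{equation}\label{Nested}
\Lambda_m(w_u)=e^{h_u(m)}\Lambda_m(E_u/\gamma),\qquad\text{where } m(1+m)=E_u .
\end{equation}
By \eqref{Mob} and \eqref{ED}, this is equivalent to $D=E_u/N_u(E_u)$. Since $1-g_1\neq0$, the implicit function theorem and \eqref{DC} give $D=\Delta(E_u)$ for a germ $\Delta$ which depends only on the distribution of $u$. Moreover $E_u'(0)=p\alpha\gamma\ne0$. It is therefore enough to prove \eqref{Nested} for $P=Q$ of rank $1/2$.

In that case we use the product of two symmetries, as in \cite{Ham}. Let $T:=2P-{\bf 1}$, $P':=uPu^{\star}$ and $U:=TuTu^{\star}$. As $\phi(T)=0$, the unitaries $TuT$ and $u^{\star}$ are $\star$-free. Hence $S_U=e^{h_u}$, and the moments of $U$ are real. Furthermore,
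\begin{equation*}
\frac{2+U+U^{\star}}4=(P+P'-{\bf 1})^2=PP'P+({\bf 1}-P)({\bf 1}-P')({\bf 1}-P).
\end{equation*}
The two summands are orthogonal. They have the same moments, because $(u,P)$ and $(u,{\bf 1}-P)$ have the same joint distribution. For $x=4z/(1+z)^2$ and $m:=\psi_U(z)$, we obtain
\begin{equation*}
1+2w_u(x)=(1+z)^2\phi\bigl((1-zU)^{-1}(1-zU^{\star})^{-1}\bigr)=\frac{1+z}{1-z}\,(1+2m).
\end{equation*}
It follows that $E_u=(1-x)(w_u+1/2)^2-1/4=m(1+m)$, and that
\begin{equation*}
\Lambda_m(w_u)=z=\frac{m}{1+m}S_U(m)=e^{h_u(m)}\Lambda_m(2E_u).
\end{equation*}

\emph{Step 2.} Suppose that $Q=vQ_0v^{\star}$, where $P\le Q_0$, $v$ is a unitary with $0<|\phi(v)|<1$, and $u$, $v$, $\{P,Q_0\}$ are $\star$-free. By \eqref{First}, both $E$ and $E_u$ are invertible near the origin. Let $\widetilde X:=E_u^{-1}\circ E$ and $m(1+m)=E(x)$. Applying \eqref{Nested} to $v$ and to $uv$ gives
\begin{equation}\label{Two}
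\Lambda_m(w)=e^{h_v(m)}\Lambda_m(E/\gamma),\qquad \Lambda_m(w_u\circ\widetilde X)=e^{h_u(m)+h_v(m)}\Lambda_m(E/\gamma).
\end{equation}
Hence $w_u\circ\widetilde X=b$ by \eqref{Mob}. Evaluating the definition of $E_u$ at $\widetilde X$ then shows that $\widetilde X=X$.

\emph{Step 3.} Fix $n$, $\alpha$, $\beta$ and the distribution of $u$. By freeness, the first $n$ coefficients of $w_u$ are polynomials in $r_1,\dots,r_n$. The same is true for $b$ and $X$, because the denominators in \eqref{Defb} have the constant terms $p/(1-p)$ and $\alpha\beta$. Thus the coefficient of $x^n$ in $w_u\circ X-b$ is a polynomial in $r_1,\dots,r_n$, and it vanishes for the pairs of Step 2. It remains to check that these pairs realize an open subset of $\R^n$.

Let $v$ have the density $1+2\sum_{j\le n}c_j\cos(j\theta)$ with respect to the Haar measure, where the $c_j$ are small real numbers and $c_1>0$. The map $(c_1,\dots,c_n)\mapsto(r_1,\dots,r_n)$ is continuous. It is also injective. Indeed, $r_1,\dots,r_n$ determine $w$ as a function of $m$ modulo $m^{n+1}$. Since $\Lambda_m(E/\gamma)=\beta m/\gamma+O(m^2)$, they determine $e^{h_v}=S_v^2$ modulo $m^n$ by \eqref{Two}. As $S_v(0)>0$, they determine $c_1,\dots,c_n$. By invariance of domain, the image of the map is open.
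\end{proof}

\section{S-transform and multiplicative infinite divisibility}
We call $(P,Q)$ a {\bf Stieltjes pair} if $\phi(PQ)>0$ and if, for some probability measure $\sigma$ on $[\beta,\infty]$,
\begin{equation}\label{Stie}
S_{P,Q}(z)=1+\gamma\int_{[\beta,\infty]}\frac{\sigma(ds)}{\alpha z+s}
\end{equation}
near the origin. By \eqref{Sf} and \eqref{RepP}, this means exactly that $f$ extends to an element of $\mathscr P$, with the same measure $\sigma$. Nested pairs $P\le Q$ correspond to $\sigma=\delta_\infty$, and free pairs to $\sigma=\delta_\beta$.

The right-hand side of \eqref{Stie} is holomorphic and zero-free outside $(-\infty,-\beta/\alpha]$. It is positive on $(-1,\infty)$ and has nonpositive imaginary part on $\C^+$. By (F1), \emph{the measure $\mu_{P,Q}$ of a Stieltjes pair is $\boxtimes$-infinitely divisible}.

\begin{thrm}\label{Main}
Let $(P,Q)$ be a Stieltjes pair, and let $u$ be an infinitely divisible unitary which is $\star$-free from $\{P,Q\}$. Then $(P,uQu^{\star})$ is a Stieltjes pair. In particular, if $P\le Q$, then the distribution of $PuQu^{\star}P$ in the compressed algebra is $\boxtimes$-infinitely divisible, and so is $\mu_t$ for every $t\ge0$.
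\end{thrm}
\begin{proof}
If $p=1$, then $u$ is a scalar. If $p=0$, then $u$ is a Haar unitary by (F2), so $P$ and $uQu^{\star}$ are free. We may thus assume $0<p<1$.

By (F2), $h_u$ extends to $\{\Re m>-1/2\}$. It is real on the real axis, and its real part is positive since $h_u(0)>0$. With $Z:=1+2m=\sqrt{1+4E}$, formula \eqref{DefN} becomes
\begin{equation}\label{Coth}
N_u(E)+\frac12=\frac Z2\coth\frac{h_u(m)}2 ,
\end{equation}
which extends $N_u$ holomorphically to $\C\setminus(-\infty,-1/4]$. Solving \eqref{Mob} for $a$ leads to the function
\begin{equation*}
\Psi(\zeta,E):=\frac{N_u(E)\zeta+E}{\zeta+N_u(E)+1}.
\end{equation*}
The proof rests on its mapping properties.

\begin{lem}\label{Key}
\begin{enumerate}[(i)]
\item If $\Im\zeta>0$, $\Im E\ge0$ and $E\notin(-\infty,-1/4]$, then the denominator of $\Psi$ does not vanish and $\Im\Psi(\zeta,E)\ge0$.
\item If $\zeta>-\beta$ and $E>-\beta\gamma$, then the denominator is positive and $\Psi(\zeta,E)>-\beta$.
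\end{enumerate}
\end{lem}
\begin{proof}
Write $N=N_u(E)$ and $h=h_u(m)$, and set
\begin{equation*}
W:=\zeta+\frac12,\qquad A:=\frac Z2\tanh\frac h4,\qquad B:=\frac Z2\coth\frac h4 .
\end{equation*}
As functions of $Z$, both $\tanh(h/4)$ and $\coth(h/4)$ map the right half-plane into itself and are real on $(0,\infty)$. In case (i) we have $0\le\arg Z<\pi/2$, so \eqref{Angle} gives $\Im A\ge0$ and $\Im B\ge0$. Moreover $A+B=2N+1$ and $AB=E+1/4$. The denominator of $\Psi$ is therefore $W+(A+B)/2\in\C^+$, and
\begin{equation*}
\Psi+\frac12=\frac{(A+B)W+2AB}{2W+A+B}=\left[\frac12\left(\frac1{W+A}+\frac1{W+B}\right)\right]^{-1}-W .
\end{equation*}
The image of the half-plane $\{\Im z\ge\Im W\}$ under $z\mapsto1/z$ is a closed disc with one boundary point removed, which is convex. Hence this half-plane contains the harmonic mean of $W+A$ and $W+B$, and (i) follows.

In case (ii), $Z>|2\beta-1|$ and $h>0$. Then \eqref{Coth} gives $N+1/2>|\beta-1/2|$, that is, $N+\beta>0$ and $N+\gamma>0$. We conclude with the identity
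\begin{equation*}
\Psi+\beta=\frac{(N+\beta)(\zeta+\beta)+(E+\beta\gamma)}{(\zeta+\beta)+(N+\gamma)} .\qedhere
\end{equation*}
\end{proof}

We now construct a subordination function by iteration, in the spirit of \cite{BB}. By assumption $f\in\mathscr P$. Set
\begin{equation*}
F(\zeta,a):=\Psi(\zeta,\gamma f(a)),\qquad \omega_0:=0,\qquad \omega_{j+1}(\zeta):=F(\zeta,\omega_j(\zeta)).
\end{equation*}
If $\omega_j\in\mathscr P$, then $\gamma f\circ\omega_j$ is a Pick function which exceeds $-\beta\gamma\ge-1/4$ on $(-\beta,\infty)$. Lemma \ref{Key} and $F(0,0)=0$ then show that $\omega_{j+1}\in\mathscr P$. So all the $\omega_j$ belong to $\mathscr P$. On the other hand,
\begin{equation*}
\partial_aF(0,0)=(1-p)\gamma f'(0)\in[0,1).
\end{equation*}
Hence there is a closed disc centered at the origin on which $F(\zeta,\cdot)$ is a contracting self-map for all small $\zeta$. For such $\zeta$, the sequence $\omega_j(\zeta)$ converges to the unique fixed point $\omega(\zeta)$ in this disc. By Lemma \ref{ClassP}, $\omega$ extends to an element of $\mathscr P$.

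Finally, the definition \eqref{Defb} of $b$ can be rewritten as $w(x)=\Psi(b(x),E(x))=F(b(x),w(x))$. Therefore $w=\omega\circ b$ near the origin, and Proposition \ref{Local} gives $f_u\circ b=f\circ\omega\circ b$. The germ $b=w_u\circ X$ is invertible by \eqref{First}, so $f_u=f\circ\omega\in\mathscr P$.
\end{proof}

\begin{remark}
The assumption on $u$ cannot be dropped. Let $P=Q$ have rank $1/2$, and let $u=\sqrt c+i\sqrt{1-c}\,T$, where $0<c<1$ and $T$ is a symmetry of trace zero, free from $P$. Then $PuPu^{\star}P=cP+(1-c)(PTP)^2$ has the arcsine distribution on $[c,1]$. Thus $M(x)^{-2}=(1-x)(1-cx)$, or equivalently
\begin{equation*}
(2cx-1-c)^2=(1-c)^2+4cM^{-2}.
\end{equation*}
As a function of $M$, the right-hand side has a simple zero in $\C^+$. So $\psi^{-1}$, and with it $S$, has no holomorphic extension to $\C^+$.
\end{remark}

For the free Jacobi process started at the identity, the measure in \eqref{Stie} starts from $\delta_\infty$. The next result shows that it leaves infinity at once, whereas it charges $\beta$ only after a positive time.

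\begin{pro}\label{Atoms}
Let $P\le Q$ and $t>0$, and let $\sigma_t$ be the measure associated with $(P,u_tQu_t^{\star})$. Let $Z_t$ be the largest root in $[0,1)$ of $Z=\tanh(tZ/2)$. Then
\begin{equation*}
\sigma_t(\{\infty\})=0,\qquad \sigma_t(\{\beta\})=\frac{\max\{Z_t^2-(2\beta-1)^2,\,0\}}{4\beta\gamma}.
\end{equation*}
\end{pro}
\begin{proof}
Here $N(E)=[Z\coth(tZ/2)-1]/2$, which extends continuously to $[-1/4,\infty)$. Since $f$ is the identity, $f_{u_t}=\omega$. The function $\mathcal E:=\gamma\omega$ is strictly increasing on $(-\beta,\infty)$, and the fixed point equation reads
\begin{equation*}
(\zeta+\beta)\bigl(\gamma N(\mathcal E)-\mathcal E\bigr)=(\mathcal E+\beta\gamma)N(\mathcal E),\qquad\zeta>-\beta .
\end{equation*}
For $\zeta>0$ the right-hand side is positive, so $\mathcal E<\gamma N(\mathcal E)$. As $N(E)\sim\sqrt E$ at infinity, $\mathcal E$ is bounded on $(0,\infty)$. Hence $\sigma_t(\{\infty\})=\lim_{\zeta\to\infty}\omega(\zeta)/\zeta=0$.

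For $-\beta<\zeta<0$ we have $-\beta\gamma<\mathcal E<0$, and the equation forces $N(\mathcal E)\neq0$. Letting $\zeta\downarrow-\beta$, we see that $\mathcal E(-\beta+)$ is the largest zero of $(E+\beta\gamma)N(E)$, namely $\max\{-\beta\gamma,(Z_t^2-1)/4\}$. By \eqref{RepP}, it is also equal to $-\beta\gamma(1-\sigma_t(\{\beta\}))$.
\end{proof}

\begin{remark}\label{NoIncr}
Let $P\le Q$, and write $S_t$ for the $S$-transform of $\mu_t$. For every $t>0$, the proposition gives $S_t(iy)=1+\gamma/(i\alpha y)+o(1/y)$ as $y\to\infty$. So for $0<s<t$, the function $\log(S_s/S_t)$ is $o(1/y)$ along the imaginary axis. By \eqref{First} it is not identically zero, hence it is not a Pick function. Consequently there is no $\boxtimes$-infinitely divisible $\lambda$ with $\mu_t=\mu_s\boxtimes\lambda$.
\end{remark}

\section{Arbitrary initial data and large times}
We now drop every assumption on the relative position of $P$ and $Q$. We need a stability property of the Joukowski map. It is a variant of the argument behind the superconvergence theorem of Bercovici and Voiculescu (\cite{BV95}).

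\begin{lem}\label{Jouk}
Let $A_t,B_t$ be holomorphic on $\{|\xi|<3\}$ and real on the real axis. Assume that both converge uniformly to $\xi\mapsto\xi$ as $t\to\infty$, and set $V_t:=A_t+1/B_t$. For large $t$, there is a holomorphic map $G_t:\C\setminus[-3,3]\to\{|\xi|<2\}$ such that $V_t(G_t(V))=V$ and $-G_t$ is a Pick function. If $|V|>3$, then $G_t(V)$ is the only solution of $V_t(\xi)=V$ with $|\xi|<2$.
\end{lem}
\begin{proof}
For large $t$, the function $B_t$ has exactly one zero $\xi_t$ in $\{|\xi|\le2\}$. This zero is real, close to the origin, and $B_t'(\xi_t)>0$. Moreover $|V_t|<3$ on $\{|\xi|=2\}$. By the argument principle, every $V$ with $|V|>3$ has exactly one preimage in $\{|\xi|<2\}$, counted with multiplicity.

The function $\theta\mapsto\Im V_t(2e^{i\theta})$ vanishes at $0$ and $\pi$, and converges in $C^1$ to $(3/2)\sin\theta$. It is therefore positive on $(0,\pi)$ for large $t$. So the boundary of the half-disc $\{|\xi|<2,\ \Im\xi>0\}$ is mapped outside the lower half-plane $\C^-$. Consequently all points of $\C^-$ have the same number of preimages in this half-disc. This number is one, because the preimage of $-iy$ is $\xi_t+i/(yB_t'(\xi_t))+O(y^{-2})$ as $y\to+\infty$.

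We have thus defined inverse branches on $\{|V|>3\}$, on $\C^-$ and, by reflection, on $\C^+$. They agree on the overlaps by uniqueness.
\end{proof}

\begin{thrm}\label{Large}
Let $P,Q$ satisfy \eqref{Ranks}, and assume that they are not free. Let $v_t$ be $\star$-free from $\{P,Q\}$, and be either $u_t$ or, for integer $t$, the product of $t$ free copies of a fixed unitary $v$ with $0<|\phi(v)|<1$. There exists $t_0$ such that, for all $t\ge t_0$, the distribution of $Pv_tQv_t^{\star}P$ in the compressed algebra is $\boxtimes$-infinitely divisible if and only if
\begin{equation*}
\phi(PQ)>\phi(P)\phi(Q).
\end{equation*}
In that case $(P,v_tQv_t^{\star})$ is a Stieltjes pair for all $t\ge t_0$.
\end{thrm}
\begin{proof}
In both cases $h_{v_t}=th$ for a fixed germ $h$ with $h(0)>0$. Since the pair is not free,
\begin{equation*}
E(x)=cx^k+O(x^{k+1})
\end{equation*}
for some $k\ge1$ and some real $c\ne0$, whose sign we denote by $\delta$. By \eqref{DefE}, the inequality $\phi(PQ)>\alpha\beta$ means that $k=1$ and $\delta=1$. Define $\varepsilon=\varepsilon_t>0$ by
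\begin{equation*}
e^{-th(0)}=\alpha\beta|c|\varepsilon^{k+1},
\end{equation*}
so that $t\varepsilon\to0$. Put $x=\varepsilon\xi$ with $|\xi|<3$; all the estimates below are uniform in $\xi$.

Let $m$ be the small root of $m(1+m)=E(x)$, and let $\Phi:=e^{-th(m)}$. Then
\begin{equation*}
m=c\varepsilon^k\xi^k+O(\varepsilon^{k+1}),\qquad w-m=\alpha\beta\varepsilon\xi+O(\varepsilon^2),\qquad \Phi=\alpha\beta|c|\varepsilon^{k+1}(1+o(1)).
\end{equation*}
By \eqref{DefN}, $N=N_{v_t}(E(x))$ is holomorphic in $\xi$ for large $t$, and
\begin{equation*}
N=m+\frac{(1+2m)\Phi}{1-\Phi},\qquad N^2+N-E=(N-m)(N+m+1)=\frac{(1+2m)^2\Phi}{(1-\Phi)^2}.
\end{equation*}
Formula \eqref{Defb} can be written as $-(b+1)=N+(N^2+N-E)/(w-N)$. It extends $b$ meromorphically to $\{|x|<3\varepsilon\}$, and
\begin{equation}\label{Scale}
V_t(\xi):=-\frac{b(\varepsilon\xi)+1}{|c|\varepsilon^k}=A_t(\xi)+\frac1{B_t(\xi)},
\end{equation}
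where
\begin{equation*}
A_t:=\frac N{|c|\varepsilon^k}\longrightarrow\delta\xi^k,\qquad B_t:=\frac{|c|\varepsilon^k(w-N)}{N^2+N-E}\longrightarrow\xi .
\end{equation*}
Both $A_t$ and $B_t$ are holomorphic, and real on the real axis.

\emph{Suppose that $k=1$ and $\delta=1$.} Lemma \ref{Jouk} applies. For large $t$, set
\begin{equation*}
\mathcal E_t(\zeta):=E\left(\varepsilon\,G_t\left(-\frac{\zeta+1}{c\varepsilon}\right)\right).
\end{equation*}
This function is holomorphic outside $[-1-3c\varepsilon,-1+3c\varepsilon]$, hence on $\Omega$ because $\beta<1$. Since $E$ has real coefficients and $E'(0)>0$, it maps a small upper half-disc into $\C^+$. So $\mathcal E_t$ is a Pick function. It is uniformly $O(\varepsilon)$, so $|\mathcal E_t|<\beta\gamma$ for large $t$.

Moreover $|V_t(0)|=1/(c\varepsilon)>3$, so the uniqueness part of the lemma gives $G_t(V_t(\xi))=\xi$ near $\xi=0$. Thus $\mathcal E_t(b(x))=E(x)$ near $x=0$. By Proposition \ref{Local}, $\mathcal E_t/\gamma$ extends the germ $f_{v_t}$. It belongs to $\mathscr P$, so $(P,v_tQv_t^{\star})$ is a Stieltjes pair.

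\emph{Suppose now that $k\ge2$ or $\delta=-1$.} Then the equation $\delta k\xi^{k+1}=1$ has a non-real root $\xi_*$, and $|\xi_*|\le1$. It is a critical point of
\begin{equation*}
H(\xi):=\frac{\xi}{1+\delta\xi^{k+1}},\qquad\text{and}\qquad \frac{H(s\xi_*)}s=\frac{\xi_*}{1+s^{k+1}/k},\quad 0<s\le1 .
\end{equation*}
The functions $H_t:=1/V_t=B_t/(1+A_tB_t)$ converge uniformly to $H$ on a neighborhood of the segment $[0,\xi_*]$. By Hurwitz's theorem, $H_t$ has a critical point $\xi_{*,t}$ tending to $\xi_*$. The quotients $[H_t(s\xi_{*,t})-H_t(0)]/s$ converge to $H(s\xi_*)/s$ uniformly on $(0,1]$, and the imaginary part of this limit is bounded away from zero. As $H_t(0)$ is real, it follows from \eqref{Scale} that, for large $t$ and $x_*:=\varepsilon\xi_{*,t}$,
\begin{equation*}
b(0)=0,\qquad b(sx_*)\in\C\setminus\R\quad(0<s\le1),\qquad b'(x_*)=0 .
\end{equation*}
In addition, $E'(x_*)\ne0$, because $x_*$ is nonzero and tends to the origin.

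Fix such a $t$, and assume that the distribution is $\boxtimes$-infinitely divisible. By (F1) and \eqref{Sf}, the germ $f_{v_t}$ extends holomorphically to $\C\setminus\R$. The identity $\gamma f_{v_t}(b(x))=E(x)$ then continues analytically along $[0,x_*]$. Differentiating it at $x_*$ gives $E'(x_*)=0$, a contradiction.
\end{proof}

For the free Jacobi process started at zero, the negative conclusion holds at all positive times.

\begin{pro}
If $PQ=0$, then $\mu_t$ is not $\boxtimes$-infinitely divisible for any $t\in(0,\infty)$.
\end{pro}
\begin{proof}
Here $w=0$ and $E(x)=-\alpha\beta x$, so $b=-\Delta(E)$ with $\Delta(E):=E/N_{u_t}(E)$. The function $N_{u_t}(E)=[Z\coth(tZ/2)-1]/2$ is meromorphic on $\C$. It is a Pick function by \eqref{Angle}, and it is positive on $[0,\infty)$. Applying \eqref{Angle} to $z\mapsto N_{u_t}(z^2)^{1/2}$ shows that $\Delta$ is a Pick function as well.

If $\mu_t$ were infinitely divisible, then $\Gamma(\zeta):=\gamma f_{u_t}(-\zeta)$ would extend holomorphically to $\C^+$, and Proposition \ref{Local} would give $\Delta(\Gamma(\zeta))=\zeta$ there. This forces $\Gamma(\C^+)\subset\C^+$. By the Schwarz--Pick lemma, $\Gamma$ and $\Delta$ would then be M\"obius maps. This is impossible, since $\Delta(E)\sim\sqrt E$ as $E\to+\infty$.
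\end{proof}

\section{R-transform and additive infinite divisibility}
Assume that $P\le Q$, and let $(\kappa_n)_{n\ge1}$ be the free cumulants of $PuQu^{\star}P$ in the compressed algebra. They can be expressed through the alternating star cumulants of $u$ alone. Indeed, let $L(z)=1+\sum_{n\ge1}\ell_nz^n$ be the solution near the origin of
\begin{equation*}
L(z)=1+\gamma^{-1}C(\gamma zL(z)).
\end{equation*}
By \eqref{RM}, $(\ell_n)$ is the formal moment sequence whose free cumulants are $(\gamma^{n-1}g_n)$. In the notation of Lemma \ref{Rect}, equation \eqref{DC} says that $D=\gamma(1-L(-y))$, while \eqref{RM} says that $\alpha R(y/\alpha)=w_u=y-D$. Therefore
\begin{equation}\label{Cum}
\kappa_1=1-\gamma\ell_1,\qquad \kappa_n=(-1)^n\alpha^{n-1}\gamma\,\ell_n,\quad n\ge2 .
\end{equation}
Criterion (F3) involves only $\ell_2,\ell_3,\dots$. The global information in Theorem \ref{Main} allows us to bring in $\ell_0=1$ and $\ell_1$ too.

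\begin{thrm}\label{Add}
Let $P\le Q$, and let $u$ be an infinitely divisible unitary which is $\star$-free from $\{P,Q\}$. The distribution of $PuQu^{\star}P$ in the compressed algebra is $\boxplus$-infinitely divisible if and only if $(g_n/\gamma)_{n\ge1}$ is the sequence of free cumulants of a probability measure on $\R$. Moreover:
\begin{enumerate}[(i)]
\item if $g_2<0$, this holds for no $\beta\in(0,1)$; in particular, $\mu_t$ is not $\boxplus$-infinitely divisible for any $t>0$;
\item if $g_2>0$, the values of $\beta\in(0,1)$ for which it holds form a nonempty interval with right endpoint $1$.
\end{enumerate}
\end{thrm}
\begin{proof}
After a dilation by $\gamma$, the condition says that $(\ell_n)$ is the moment sequence of a probability measure. Such a measure has compact support, since $L$ converges near the origin. The condition is therefore sufficient, by \eqref{Cum} and (F3).

Conversely, assume that the distribution is $\boxplus$-infinitely divisible. By \eqref{Cum} and (F3), there is a compactly supported finite positive measure $\rho$ such that, for small $y$,
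\begin{equation}\label{LK}
1-L(-y)=\ell_1y-\int\frac{y^2}{1+sy}\,\rho(ds).
\end{equation}
By Theorem \ref{Main}, the pair $(P,uQu^{\star})$ satisfies \eqref{Stie} with some measure $\sigma$. In terms of $\zeta=w_u(x)$, we have $y=\zeta S(\zeta/\alpha)$, that is,
\begin{equation*}
y=\zeta+D,\qquad D=\gamma\int\frac{\zeta}{\zeta+s}\,\sigma(ds).
\end{equation*}
The map $\zeta\mapsto y$ is thus a real analytic diffeomorphism of $[0,\infty)$. Consequently $1-L(-y)=D/\gamma$ continues analytically along $[0,\infty)$, with values in $[0,1]$. By the Stieltjes inversion formula, $\rho$ does not charge $(-\infty,0)$, and \eqref{LK} holds for all $y>0$.

Divide \eqref{LK} by $y$ and let $y\to\infty$. By monotone convergence, $\rho(\{0\})=0$ and $\ell_1=\int s^{-1}\rho(ds)$. Hence
\begin{equation*}
1-L(-y)=\int\frac{sy}{1+sy}\,\frac{\rho(ds)}{s^2}.
\end{equation*}
Letting $y\to\infty$ once more shows that $s^{-2}\rho(ds)$ has total mass at most one. Adding the missing mass at the origin gives a probability measure with moments $(\ell_n)$.

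A variance is nonnegative, which proves the first part of (i). The moment-cumulant formula gives
\begin{equation}\label{g2}
g_2=-1+4p-5p^2+2\Re\bigl[\phi(u^2)\phi(u^{\star})^2\bigr].
\end{equation}
Since $\phi(u_t)=e^{-t/2}$ and $\phi(u_t^2)=(1-t)e^{-t}$, for $u=u_t$ we get $e^{2t}g_2=-e^{2t}+4e^t-2t-3$. This function vanishes at $t=0$, and its derivative is $-2(e^t-1)^2$. So $g_2<0$ for all $t>0$.

As for (ii), free convolution powers of every order $\ge1$ exist (\cite{NS}, Lecture 14). The condition therefore persists when $\gamma$ decreases, and it remains to check it for small $\gamma$. After centering and normalizing the variance, the cumulants become $g_n\gamma^{n/2-1}g_2^{-n/2}$ for $n\ge2$. As $\gamma\to0$,
\begin{equation*}
A(\xi):=\sum_{n\ge2}g_n\gamma^{n/2-1}g_2^{-n/2}\xi^{n-1}\longrightarrow\xi
\end{equation*}
uniformly on $\{|\xi|<3\}$. Apply Lemma \ref{Jouk} with $B(\xi)=\xi$. It provides an inverse $G$ of $\xi\mapsto A(\xi)+1/\xi$ such that $-G$ is a Pick function and $G(V)\sim1/V$ at infinity. Then $G$ is the Cauchy transform of a probability measure with the required cumulants.
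\end{proof}

\begin{remark}
Case (ii) does occur. The Poisson kernel with moments $(r^n)_{n\ge1}$, $0<r<1$, has the constant $S$-transform $1/r$, so it is infinitely divisible by (F2). For this distribution \eqref{g2} gives $g_2=(1-r^2)(3r^2-1)$, which is positive when $r^2>1/3$. For such $r$ and for $\beta$ close enough to $1$, the distribution of $PuQu^{\star}P$ is infinitely divisible for both convolutions.
\end{remark}

We end with the inverse of the process, which may be an unbounded operator. For free projections with $\alpha<\beta$, its distribution is a translate of a free beta prime distribution, whose $\boxplus$-infinite divisibility is proved in \cite{Yos}.

\begin{pro}\label{Inverse}
Let $(P,Q)$ be a Stieltjes pair. Then $\mu_{P,Q}$ has no atom at zero, and its image under $s\mapsto1/s$ is $\boxplus$-infinitely divisible. In particular, if $P\le Q$, then $J_t^{-1}$ has a $\boxplus$-infinitely divisible distribution for every $t\ge0$.
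\end{pro}
\begin{proof}
Set $\widetilde S(z):=S_{P,Q}(z-1)$. By \eqref{Stie}, $\widetilde S$ is positive and nonincreasing on $(0,\infty)$, and both $-\widetilde S$ and $-\log\widetilde S$ are Pick functions regular there. The moment generating function $M$ of $\mu_{P,Q}$ maps $(-\infty,0)$ into $(0,1)$. By analytic continuation,
\begin{equation}\label{MS}
xM(x)=(M(x)-1)\widetilde S(M(x)),\qquad x<0 .
\end{equation}
As $x\to-\infty$, $M(x)$ tends to $\mu_{P,Q}(\{0\})$. This limit is zero, for otherwise only the left-hand side of \eqref{MS} would diverge. The Cauchy transform of the image measure is $G(x)=(1-M(x))/x$, so \eqref{MS} yields
\begin{equation}\label{GS}
G(x)=-\frac{M(x)}{\widetilde S(M(x))},\qquad x-\frac1{G(x)}=\widetilde S(M(x)),\qquad x<0.
\end{equation}

By (F1), there is a distribution $\nu\ne\delta_0$ on $[0,\infty)$ with $S_\nu(z)=1/\widetilde S(-z/(1+z))$. The function $\eta:=\psi_\nu/(1+\psi_\nu)$ is a Pick function, regular and negative on $(-\infty,0)$, and it satisfies $x=\eta(x)/\widetilde S(-\eta(x))$ there. Since $z\mapsto z/\widetilde S(z)$ is injective on $(0,\infty)$, the first relation in \eqref{GS} gives $M(x)=-\eta(G(x))$. The second one then becomes
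\begin{equation*}
x-\frac1{G(x)}=\varphi\left(\frac1{G(x)}\right),\qquad\varphi(z):=\widetilde S\bigl(-\eta(1/z)\bigr).
\end{equation*}
Both sides are holomorphic on $\C\setminus[0,\infty)$, so the identity holds on $\C^+$. As $-\varphi$ is a Pick function, (F3) applies. The last assertion follows from Theorem \ref{Main}.
\end{proof}

\end{document}
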